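# How Short Is the Short Term? Common Horizons for Indices of Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heller and Schreiber (2020) show that, in four decision problems, a risk-averse agent ranks continuous returns by a mean-variance index once the horizon is short enough for that agent. We ask when one horizon serves all agents. For returns driven by uniformly elliptic diffusions we give conditions that are necessary and sufficient up to boundary cases. They compare implied volatility smiles, and no finite list of indices represents the resulting orders. If each agent's absolute risk aversion varies by at most a factor $K$, the indices behave differently. The inverse Sharpe index is valid up to a horizon of order $1/K$. Under a fixed cap on risk aversion, the standard deviation index is valid up to a horizon of order $1/\log K$. Both rates are sharp. The variance-to-mean index has no common horizon once $K$ exceeds an explicit threshold, which is finite whenever one of the other two indices contradicts it.

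## 1 Introduction

An objective index of risk is meant to be applied on behalf of many people at once, as when a regulator rates funds. Heller and Schreiber (2020) provide a foundation for three such indices. For short-term investments in assets with continuous returns:

- the variance-to-mean ratio governs acceptance and capital allocation;
- the inverse Sharpe ratio governs the optimal certainty equivalent;
- the standard deviation governs the risk premium.

In their results the agent is fixed first, and the horizon is then taken to be small. A regulator has to fix the horizon first. We determine how far their results can be strengthened in this direction.

**Brief Description of the Model.** We keep their agents and their four decision functions. A return is an increasing function, bounded below, of one coordinate of a uniformly elliptic diffusion. This covers geometric Brownian motion, and local and stochastic volatility models whose log-price has regular bounded coefficients and is uniformly nondegenerate.

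A population has a *common horizon* for a pair of assets if, at every shorter horizon, all its members weakly rank the first asset as less attractive. The *smile* of an asset assigns to each possible return the volatility that matches its short-term tail probability.

**Summary of Results.** Theorem 1 concerns the population of all risk-averse agents. Up to boundary cases, a common horizon exists exactly when the allegedly riskier asset has:

- for acceptance and for capital allocation, a lower Sharpe ratio and a higher smile at every loss;
- for the optimal certainty equivalent, a higher smile at every loss, after both assets are scaled to the same drift;
- for the risk premium, a higher smile at every loss and every gain, and a *higher* drift.

It follows that only a constant index has a common horizon for every pair that it ranks strictly, and that no finite list of indices represents any of these orders (Corollary 1).

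We then restrict each agent's absolute risk aversion to vary by at most a factor $K$. Theorem 2 gives the exact value of $K$ at which the variance-to-mean index loses its common horizon. For two ordinary geometric Brownian motions this value can be below $3$. Theorem 3 shows that the other two indices keep a common horizon for every $K$, provided that, for the risk premium, risk aversion is also capped. When the relevant smiles cross, the longest such horizon is of order $1/K$ for the inverse Sharpe index and $1/\log K$ for the standard deviation index.

**Related Literature and Contribution.** The closest papers are Heller and Schreiber (2020) and, for acceptance, Schreiber (2016). Like the small-risk approximations of Pratt (1964) and Samuelson (1970), they take the limit for given agents. We know of no earlier characterization of common horizons, or bounds on their length.

For a fixed pair of gambles, unanimity is well studied. Rothschild and Stiglitz (1970) treat preference, Hart (2011) treats acceptance, and Gollier (1995) treats capital allocation. Inequality (9) below is a form of Gollier's central dominance criterion. Those results impose conditions on the full distributions, which for diffusions are rarely explicit. Our contribution is to identify what unanimity requires of the dynamics as the horizon shrinks. Hajek (1985) and Jourdain and Pagès (2023) obtain convex ordering at all horizons from pointwise comparisons of coefficients. In one dimension, our conditions compare only harmonic means of the volatilities.

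We borrow several tools. The tail estimate is a uniform version of Varadhan (1967), and its link with implied volatility is due to Berestycki, Busca, and Florent (2002, 2004). Bounds on risk aversion were used by Meyer (1977). The threshold in Theorem 2 is a ratio of areas, as in the almost stochastic dominance of Leshno and Levy (2002). Corollary 1 uses the standard example of Dushnik and Miller (1941).

**Structure.** Section 2 sets up the model. Section 3 treats all risk-averse agents, and Section 4 treats bounds on risk aversion. Section 5 concludes. Appendix A contains the proofs.

## 2 Model

An *agent* has a $C^2$ utility $u:\mathbb R\to\mathbb R$ with $u'>0$ and $u''<0$. We normalize initial wealth to $0$ and set $u(0)=0$ and $u'(0)=1$. The agent is then determined by the positive continuous function $\rho=-u''/u'$. Let $\mathcal{DM}$ be the set of all agents.

### 2.1 Decision Functions

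For a gamble $Y$, put $V_Y(\alpha)=\mathbb E\,u(\alpha Y)$ for $\alpha\ge0$.

1. *Acceptance/rejection:* $f_{AR}=1$ if $V_Y(1)\ge0$, and $f_{AR}=0$ otherwise.
2. *Capital allocation:* $f_{CA}=\arg\max V_Y$.
3. *Optimal certainty equivalent:* $u(f_{CE})=\max V_Y$.
4. *Risk premium:* $u(\mathbb EY+f_{RP})=\mathbb E\,u(Y)$.

If $V_Y$ is increasing throughout, then $f_{CA}=f_{CE}=\infty$. In each problem a higher value means a more attractive gamble.

### 2.2 Returns and Smiles

Let $\mathcal D$ be the set of processes
$$g_t=\psi(X^1_t),\qquad dX_t=\beta(X_t)\,dt+S(X_t)\,dW_t,\qquad X_0=0\in\mathbb R^n,$$
that satisfy the following assumptions.

- The coefficients $\beta$ and $S$ are bounded and Lipschitz, and the square matrix $S$ has a bounded inverse.
- The function $\psi$ is $C^2$ and bounded below, with $\psi(0)=0$, $\psi'>0$ and $|\psi'(z)|+|\psi''(z)|\le Ce^{C|z|}$.
- The initial Itô drift $\mu_g$ of $g$ is positive.

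Write $\sigma_g$ for the initial volatility of $g$. The three local indices are
$$Q_{VM}=\sigma_g^2/\mu_g,\qquad Q_{IS}=\sigma_g/\mu_g,\qquad Q_{SD}=\sigma_g.$$

Give a path $\gamma$ in $\mathbb R^n$ the length $\int|S(\gamma)^{-1}\dot\gamma|$. Let $d_g(x)$ be the distance from $0$ to $\{z:\psi(z^1)=x\}$, with $d_g(x)=\infty$ if this set is empty. The function $d_g:\mathbb R\to[0,\infty]$ is continuous and nondecreasing as $x$ moves away from $0$, and $d_g(x)\sim|x|/\sigma_g$ near $0$.

**Definition 1.** The *smile* of $g$ is the continuous function $\Sigma_g(x)=|x|/d_g(x)$, with $\Sigma_g(0)=\sigma_g$.

This is the usual short-maturity formula for implied volatility, in additive units. In a one-factor model, $\Sigma_g(x)$ is the harmonic mean of the local volatility between $0$ and $x$. Since $d_{\lambda g}(x)=d_g(x/\lambda)$, the smile $\Sigma_{\lambda g}$ is nondecreasing in $\lambda>0$.

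### 2.3 Common Horizons

Fix $g,h\in\mathcal D$ and a decision function $f$. An agent *dissents at $t$* if $f(u,g_t)>f(u,h_t)$, that is, if the agent contradicts the claim that $g$ is riskier.

**Definition 2.** The *common horizon* of a population $P\subseteq\mathcal{DM}$ is
$$\tau_f(P)=\sup\{\tau\ge0:\text{ no agent in }P\text{ dissents at any }t\in(0,\tau)\}.$$
We write $g\succeq_f h$ if $\tau_f(\mathcal{DM})>0$.

## 3 All Risk-Averse Agents

### 3.1 Main Result

**Theorem 1.** *Let $g,h\in\mathcal D$. The following conditions are necessary and sufficient, respectively, for $g\succeq_f h$. In the last column, $\varepsilon$ is any positive constant.*

| $f$ | Necessary | Sufficient |
|---|---|---|
| $AR$, $CA$ | $Q_{IS}(g)\ge Q_{IS}(h)$, and $\Sigma_g\ge\Sigma_h$ on $(-\infty,0]$ | $Q_{IS}(g)>Q_{IS}(h)$, and $\Sigma_g\ge(1+\varepsilon)\Sigma_h$ on $(-\infty,0]$ |
| $CE$ | $\Sigma_g\ge\Sigma_{\lambda h}$ on $(-\infty,0]$ for $\lambda=\mu_g/\mu_h$ | $\Sigma_g\ge(1+\varepsilon)\Sigma_{\lambda h}$ on $(-\infty,0]$ for some $\lambda>\mu_g/\mu_h$ |
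| $RP$ | $\mu_g\ge\mu_h$, and $\Sigma_g\ge\Sigma_h$ on $\mathbb R$ | $\mu_g>\mu_h$, and $\Sigma_g\ge(1+\varepsilon)\Sigma_h$ on $\mathbb R$ |

*If a necessary condition fails, then at every sufficiently small $t$ some agent dissents.*

*Sketch of proof; the full proof is in Appendix A.3.* Expected utility equals the mean less a portfolio of out-of-the-money options, weighted by $|u''|$. Strikes of order $\sqrt t$ are governed by $\sigma_g$, and more distant strikes by the smile. A strictly higher smile therefore orders all these options at one horizon.

Large gains have probability $o(t)$, so a margin in the drift absorbs them. This is why gains drop out of the first two rows.

The necessary conditions come from agents who concentrate their curvature in one place. Curvature near zero produces the Sharpe condition, and curvature near $x$ produces the smile condition at $x$. An agent who is nearly satiated below initial wealth produces the drift condition in the last row. ∎

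**Corollary 1.** *Let $f$ be any of the four decision functions.*

1. *If $Q:\mathcal D\to\mathbb R$ is such that $Q(g)>Q(h)$ implies $g\succeq_f h$, then $Q$ is constant.*
2. *There is no finite list $Q_1,\dots,Q_N:\mathcal D\to\mathbb R$ such that $g\succeq_f h$ holds if and only if $Q_l(g)\ge Q_l(h)$ for all $l$.*

### 3.2 Discussion

**Geometric Brownian Motions.** For the return on one dollar, $g_t=e^{(\mu_g-\sigma_g^2/2)t+\sigma_gW_t}-1$, we have $\Sigma_g(x)=\sigma_g\,x/\log(1+x)$ for $x>-1$. Take two such assets with different drifts, volatilities and Sharpe ratios. Since $x/\log(1+x)$ is increasing, Theorem 1 gives:

- $g\succeq_{AR}h$ iff $g\succeq_{CA}h$ iff $Q_{IS}(g)>Q_{IS}(h)$ and $Q_{SD}(g)>Q_{SD}(h)$;
- $g\succeq_{CE}h$ iff $Q_{IS}(g)>Q_{IS}(h)$ and $\mu_g<\mu_h$;
- $g\succeq_{RP}h$ iff $Q_{SD}(g)>Q_{SD}(h)$ and $\mu_g>\mu_h$.

Note that $Q_{VM}=Q_{IS}\cdot Q_{SD}$. A common horizon requires each factor to be ordered separately.

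**Well-Behaved Dissenters.** Sign restrictions on higher derivatives of utility do not rescue the variance-to-mean index. A sum of two CARA utilities has decreasing absolute risk aversion, and its derivatives alternate in sign.

**Claim 1.** *Let $g,h\in\mathcal D$ with $\sigma_g<\sigma_h$, and let $f\in\{f_{AR},f_{CA}\}$. Whatever the drifts, at every sufficiently small $t$ there is a dissenter whose utility is a sum of two CARA utilities.*

## 4 Bounds on Risk Aversion

For $K\ge1$, let $\mathcal{DM}_K$ be the set of agents with $\rho(x)\le K\rho(x')$ for all $x,x'$. The case $K=1$ is CARA. Let $\mathcal{DM}_{K,b}$ consist of those agents in $\mathcal{DM}_K$ who also satisfy $\rho\le b$.

### 4.1 The Variance-to-Mean Index

Let $Z$ be standard normal with density $\varphi$, and put $\Psi(z)=\mathbb E(Z-|z|)^+$. Define
$$\kappa^{AR}_g(\xi)=\frac{\sigma_g}{\mu_g}\Psi\Big(\frac{\xi}{\sigma_g}\Big),\qquad \kappa^{CA}_g(\xi)=\frac{\sigma_g}{\mu_g}\varphi\Big(\frac{\xi}{\sigma_g}\Big).$$
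For $f\in\{AR,CA\}$, put
$$\Delta_f=\kappa^f_g-\kappa^f_h,\qquad K_f=\frac{\int\Delta_f^+}{\int\Delta_f^-}\in[0,\infty].$$

**Theorem 2.** *Let $g,h\in\mathcal D$ with $(\mu_g,\sigma_g)\ne(\mu_h,\sigma_h)$. Let $f\in\{AR,CA\}$ and $K\ge1$.*

1. *If $K<K_f$, then $\tau_f(\mathcal{DM}_K)>0$.*
2. *If $K>K_f$, then some agent in $\mathcal{DM}_K$ dissents at every sufficiently small $t$.*
3. *$K_f>1$ iff $Q_{VM}(g)>Q_{VM}(h)$. Moreover, $K_f=\infty$ iff $Q_{IS}(g)\ge Q_{IS}(h)$ and $Q_{SD}(g)\ge Q_{SD}(h)$.*

As in Theorem 1, the dissenter may depend on $t$.

For example, let $(\mu_g,\sigma_g)=(9\%,20\%)$ and $(\mu_h,\sigma_h)=(3\%,10\%)$. The variance-to-mean index of $g$ exceeds that of $h$ by a third, yet $K_{CA}\approx2.93$. However short the horizon, an agent whose risk aversion varies by at most a factor of $3$ invests more in $g$.

### 4.2 The Other Two Indices

When $\sigma_g>\sigma_h$, define the distances at which the smiles first touch and first cross:
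$$y_0=\inf\{d_h(x):\Sigma_g(x)\le\Sigma_h(x)\},\qquad y_1=\inf\{d_h(x):\Sigma_g(x)<\Sigma_h(x)\}.$$
Then $0<y_0\le y_1\le\infty$.

**Theorem 3.** *Let $g,h\in\mathcal D$.*

1. *Suppose $Q_{IS}(g)>Q_{IS}(h)$. There is $c>0$ such that $\tau_{CE}(\mathcal{DM}_K)\ge c/K$ for all $K\ge1$. If the necessary condition for $CE$ in Theorem 1 fails, there is also $C$ such that $\tau_{CE}(\mathcal{DM}_K)\le C/K$ for all large $K$.*
2. *Suppose $Q_{SD}(g)>Q_{SD}(h)$, and fix $b>0$. Then $\tau_{RP}(\mathcal{DM}_{K,b})>0$ for all $K\ge1$, and*
$$\frac{y_0^2}{2}\le\liminf_{K\to\infty}\tau_{RP}(\mathcal{DM}_{K,b})\log K\le\limsup_{K\to\infty}\tau_{RP}(\mathcal{DM}_{K,b})\log K\le\frac{y_1^2}{2}.$$

The upper bound in part 1 applies to the geometric Brownian motions of Section 3.2 whenever $\mu_g>\mu_h$. In part 2, $y_1$ is finite whenever $h$ can lose more than $g$ can. If the first contact between the smiles is a crossing, the common horizon is asymptotically $y_1^2/(2\log K)$.

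## 5 Conclusion

For a given agent, short-term risk is described by the initial drift and volatility. For all agents at a given horizon, it also depends on the smile, and no finite list of numbers summarizes it. Between these extremes, the standard deviation index is the most robust of the three and the variance-to-mean index is the least.

We have not decided the boundary cases between the two columns of Theorem 1, or the case $K=K_f$ of Theorem 2.

## References

Berestycki, H., Busca, J., and Florent, I. (2002). Asymptotics and calibration of local volatility models. *Quantitative Finance* 2.

Berestycki, H., Busca, J., and Florent, I. (2004). Computing the implied volatility in stochastic volatility models. *Communications on Pure and Applied Mathematics* 57.

Dushnik, B., and Miller, E. W. (1941). Partially ordered sets. *American Journal of Mathematics* 63.

Gollier, C. (1995). The comparative statics of changes in risk revisited. *Journal of Economic Theory* 66.

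Hajek, B. (1985). Mean stochastic comparison of diffusions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 68.

Hart, S. (2011). Comparing risks by acceptance and rejection. *Journal of Political Economy* 119.

Heller, Y., and Schreiber, A. (2020). Short-term investments and indices of risk. *Theoretical Economics* 15.

Jourdain, B., and Pagès, G. (2023). Convex ordering of solutions to one-dimensional SDEs. arXiv:2312.09779.

Leshno, M., and Levy, H. (2002). Preferred by "all" and preferred by "most" decision makers: almost stochastic dominance. *Management Science* 48.

Meyer, J. (1977). Choice among distributions. *Journal of Economic Theory* 14.

Pratt, J. W. (1964). Risk aversion in the small and in the large. *Econometrica* 32.

Rothschild, M., and Stiglitz, J. E. (1970). Increasing risk: I. A definition. *Journal of Economic Theory* 2.

Samuelson, P. A. (1970). The fundamental approximation theorem of portfolio analysis in terms of means, variances and higher moments. *Review of Economic Studies* 37.

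Schreiber, A. (2016). Comparing local risks by acceptance and rejection. *Mathematical Finance* 26.

Varadhan, S. R. S. (1967). Diffusion processes in a small time interval. *Communications on Pure and Applied Mathematics* 20.

## Appendix A: Proofs

Constants $c,C>0$ may change from line to line. They do not depend on $t$, or on the agent within the class under discussion. We choose $B$ with $g_t,h_t\ge-B$, and we write $V_g$ for $V_{g_t}$, and similarly for other quantities.

We use two invariances. Rescaling an asset leaves $f_{CE}$ unchanged. Replacing $u$ by $u(a\,\cdot)/a$ replaces $\rho$ by $a\rho(a\,\cdot)$, preserves $\mathcal{DM}_K$, and divides $f_{CA}$ and $f_{CE}$ by $a$.

### A.1 Tails and Expected Utility

For $t\le1$, all exponential moments of $X_t$ are bounded. Hence $g_t$ and its Itô coefficients are bounded in every $L^q$, and the coefficients converge in $L^2$ to their initial values. It follows that
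$$\mathbb Eg_t=\mu_gt+o(t),\qquad g_t/\sqrt t\Rightarrow\sigma_gZ,\qquad \mathbb Eg_t^2/t\to\sigma_g^2.\tag{1}$$
In particular, $g_t^2/t$ is uniformly integrable. So for the CARA utility with coefficient $a$ and any fixed $\alpha$,
$$V_g(\alpha)/t\to\alpha\mu_g-\tfrac12a\alpha^2\sigma_g^2,\qquad V_g'(\alpha)/t\to\mu_g-a\alpha\sigma_g^2.\tag{2}$$
An agent with $\rho\ge a$ satisfies $xu'(x)\le xe^{-ax}$ and $u(x)\le(1-e^{-ax})/a$. This agent's $V_g$ and $V_g'$ are therefore at most their CARA values.

For a gamble $Y$, let $p_Y(x)=\mathbb P(Y<x)$ if $x<0$, and $p_Y(x)=\mathbb P(Y>x)$ if $x>0$.

**Lemma 1.** *For every $\varepsilon\in(0,1)$ there are $M$ and $t_0$ such that, for $t<t_0$ and $|x|\ge M\sqrt t$,*
$$e^{-(1+\varepsilon)d_g(x)^2/2t}\le p_g(x)\le e^{-(1-\varepsilon)d_g(x)^2/2t}.$$

*Proof.* If $r=d_g(x)$ is infinite, all three terms vanish. Otherwise, choosing $M$ large and then $t_0$ small makes $r/\sqrt t$ as large as we wish.

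*Upper bound.* Let $\Lambda(z)$ be the distance from $0$ to $z$. It is Lipschitz, and $|S^\top\nabla\Lambda|\le1$ almost everywhere. Mollifying at scale $\sqrt t$ gives a smooth $\Lambda_t$ with
$$|\Lambda_t-\Lambda|\le C\sqrt t,\qquad|S^\top\nabla\Lambda_t|\le1+C\sqrt t,\qquad\|\nabla^2\Lambda_t\|\le C/\sqrt t.$$
By Itô's formula, $\Lambda(X_t)\le C\sqrt t+N_t$, where $N$ is a continuous martingale with $\langle N\rangle_t\le(1+C\sqrt t)^2t$. The exponential martingale inequality gives
$$p_g(x)\le\mathbb P(\Lambda(X_t)\ge r)\le\exp\Big(-\frac{(r-C\sqrt t)^2}{2(1+C\sqrt t)^2t}\Big).$$

*Lower bound.* Suppose $x>0$; the other case is symmetric. Fix $L\ge1$. Take a path $\gamma$ on $[0,t]$ from $0$ to the hyperplane $\{z^1=\psi^{-1}(x)+L\sqrt t\}$, with constant speed and length $r'\le r+CL\sqrt t$.

Let $\hat X$ solve $d\hat X_s=\dot\gamma_s\,ds+S(\hat X_s)\,dW_s$ with $\hat X_0=0$. Then $\mathbb E|\hat X_s-\gamma_s|^2\le Cs$, so $\mathbb P(\psi(\hat X_t^1)>x)\ge1-C/L^2$. Also,
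$$|S(\hat X_s)^{-1}\dot\gamma_s|\le(r'/t)(1+C|\hat X_s-\gamma_s|).$$
By Girsanov's theorem, the relative entropy of the law of $\hat X$ with respect to the law of $X$ is
$$H=\frac12\,\mathbb E\int_0^t|S(\hat X_s)^{-1}(\dot\gamma_s-\beta(\hat X_s))|^2ds\le\frac{(r'(1+C\sqrt t)+Ct)^2}{2t}.$$
The entropy inequality $Q(A)\log(1/P(A))\le H(Q|P)+\log2$ now yields
$$(1-C/L^2)\log(1/p_g(x))\le H+\log2.$$
Choose $L$ large, then $M$ large, then $t_0$ small. ∎

For $k\neq0$, let $O_Y(k)=\mathbb E(k-Y)^+$ if $k<0$, and $O_Y(k)=\mathbb E(Y-k)^+$ if $k>0$. This is the integral of $p_Y$ over the ray from $k$ pointing away from $0$. Let $T_Y(k)=O_Y(k)+|k|p_Y(k)$. Taylor's formula and Fubini's theorem give
$$V_Y(\alpha)=\alpha\,\mathbb EY-\alpha^2\!\int|u''(\alpha k)|\,O_Y(k)\,dk,\qquad V_Y'(\alpha)=\mathbb EY-\alpha\!\int|u''(\alpha k)|\,T_Y(k)\,dk.\tag{3}$$

By (1),
$$\frac{O_g(\sqrt t\,\xi)}{\sqrt t}\to\sigma_g\Psi(\xi/\sigma_g),\qquad\frac{T_g(\sqrt t\,\xi)}{\sqrt t}\to\sigma_g\varphi(\xi/\sigma_g).\tag{4}$$
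The convergence is uniform on bounded sets, by monotonicity on each half-line. It also holds in $L^1(d\xi)$, by Scheffé's lemma and the identities $\int T_Y=2\int O_Y=\mathbb EY^2$.

For the risk premium, put $\pi_Y=-f_{RP}$ and
$$I_Y=\int|u''|\,O_Y,\qquad U_Y=u(\mathbb EY)-\mathbb Eu(Y)=u(\mathbb EY)-u(\mathbb EY-\pi_Y).$$

**Lemma 2.** *For small $t$, every agent satisfies*
$$(1-C\sqrt t)\,I_g\le U_g\le I_g.\tag{5}$$
*For fixed $b$, uniformly over agents with $\rho\le b$,*
$$\pi_g=(1+o(1))\,I_g,\tag{6}$$
$$\frac{V_g(1)}{\mu_gt}=1-\int\rho(\sqrt t\,\xi)\kappa_g^{AR}(\xi)\,d\xi+o(1),\qquad\frac{V_g'(1)}{\mu_gt}=1-\int\rho(\sqrt t\,\xi)\kappa_g^{CA}(\xi)\,d\xi+o(1).\tag{7}$$

*Proof.* By (3),
$$I_g-U_g=\int_0^{\mathbb Eg_t}(\mathbb Eg_t-k)\,|u''(k)|\,dk.$$
On this interval $\mathbb Eg_t-k\le Ct$, while $O_g(k)\ge c\sqrt t$ by (4). This proves (5).

If $\rho\le b$, then $u'\le e^{bB}$ on $[-B,\infty)$, so $I_g=O(t)$. Concavity gives $\pi_g\le U_g/u'(\mathbb Eg_t)=O(t)$. Thus $u'=1+O(t)$ on $[\mathbb Eg_t-\pi_g,\mathbb Eg_t]$, and (6) follows from (5).

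For (7), substitute $|u''|=\rho u'$ and $k=\sqrt t\,\xi$ in (3). The factor $u'(\sqrt t\,\xi)$ is bounded where the integrand is nonzero, and tends to $1$ uniformly for bounded $\xi$. Now apply the $L^1$ convergence in (4). ∎

**Lemma 3.** *Let $J$ be a closed interval, possibly unbounded, with $0$ in its interior. Suppose $\Sigma_g\ge(1+\varepsilon)\Sigma_h$ on $J$, and let $0<m<\sigma_g/\sigma_h$. Let $\tilde h_t$ be the point of $J$ nearest to $h_t$. Then $\mathbb E\tilde h_t=\mu_ht+o(t)$, and for small $t$,*
$$O_g(k)\ge m\,O_{\tilde h}(k)\quad\text{and}\quad T_g(k)\ge m\,T_{\tilde h}(k)\qquad\text{for all }k\ne0.\tag{8}$$

*Proof.* Lemma 1 and the Cauchy–Schwarz inequality give $\mathbb E(h_t-\tilde h_t)^2\le Ce^{-c/t}$. So (1) and (4) hold for $\tilde h$ with the parameters of $h$.

On $J$ we have $d_h\ge(1+\varepsilon)d_g$. Apply Lemma 1 to both assets, with a tolerance much smaller than $\varepsilon$. For $M$ large and $t$ small, we get
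$$p_h(x)\le e^{-c\,d_g(x)^2/t}\,p_g(x)\le p_g(x)/m\qquad\text{for }x\in J,\ |x|\ge M\sqrt t.$$
Now $p_{\tilde h}\le p_h$ on $J$, and $p_{\tilde h}=0$ outside $J$. Integrating proves (8) for $|k|\ge M\sqrt t$.

For $|k|\le M\sqrt t$, use the uniform convergence in (4). The limiting inequalities are strict on $[-M,M]$. Indeed, $\sigma_g>\sigma_h$ and $\sigma_g>m\sigma_h$, and both $\Psi(z)$ and $\varphi(z)$ are positive and decreasing in $|z|$. ∎

### A.2 Two Families of Dissenters

**Lemma 4.** *Suppose $\Sigma_g(x)<\Sigma_h(x)$ for some $x<0$. There is $C$ such that, at every small $t$, an agent in $\mathcal{DM}_{C/t}$ dissents in $AR$ and $CA$. If $\mu_g=\mu_h$, this agent also dissents in $CE$.*

*Proof.* Take $y$ with $d_h(x)<y<d_g(x)$. By continuity, there are $0<a<a'<a''$ and $0<\alpha_2<1<\alpha_1$ with
$$d_g(-a/\alpha_1)>y>d_h(-a''/\alpha_2).$$
Let $\chi$ be a continuous probability density supported in $[-a',-a]$. Consider the agent with
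$$\rho=\varepsilon+\frac{y^2}{2t}\,\chi,$$
where $\varepsilon>0$ is fixed below. This agent lies in $\mathcal{DM}_{C/t}$.

*The asset $g$.* The agent's utility coincides with the CARA utility of coefficient $\varepsilon$ on $[-a,\infty)$. On $[-\alpha_1B,-a]$, the two differ by at most $Ce^{y^2/2t}$. For $\alpha\in\{1,\alpha_1\}$, Lemma 1 gives $\mathbb P(\alpha g_t<-a)\le e^{-(y^2+c)/2t}$. So by (2),
$$V_g(\alpha)/t\to\alpha\mu_g-\tfrac12\varepsilon\alpha^2\sigma_g^2.$$
Fix $\varepsilon$ so small that the limit at $\alpha_1$ exceeds the limit at $1$, and the limit at $1$ exceeds $\alpha_2\mu_g$. For small $t$, the agent then accepts $g_t$ and has $f_{CA}(g_t)>1$.

*The asset $h$.* We have $u(z)\le z$ everywhere, and $u'\ge e^{y^2/2t}$ on $(-\infty,-a']$. Hence
$$V_h(\alpha_2)\le\alpha_2\mathbb Eh_t-(a''-a')(e^{y^2/2t}-1)\,p_h(-a''/\alpha_2).$$
By Lemma 1, this is negative for small $t$. Concavity makes $V_h$ negative on $[\alpha_2,\infty)$. So the agent rejects $h_t$ and has $f_{CA}(h_t)<\alpha_2$.

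Finally, if $\mu_g=\mu_h$, then $\max V_h\le\alpha_2\mathbb Eh_t<V_g(1)$ for small $t$. ∎

**Lemma 5.** *Suppose $\Sigma_g(x)<\Sigma_h(x)$ for some $x\ne0$. Let $y>d_h(x)$ and $b>0$. At every small $t$, an agent with $be^{-y^2/2t}\le\rho\le b$ dissents in $RP$.*

*Proof.* Decreasing $y$ only narrows the class of agents, so assume $y<d_g(x)$. Choose a compact interval $E$ around $x$, not containing $0$, on which $d_h<y<d_g$. Let $\chi:\mathbb R\to[0,1]$ be continuous and supported in $E$, with $\chi(x)=1$. Put
$$\rho=b\chi+be^{-y^2/2t}(1-\chi).$$

For $k\in E$, Hölder's inequality gives $O_g(k)\le\|g_t\|_q\,p_g(k)^{1-1/q}$. For $q$ large, Lemma 1 bounds this by $Ce^{-y^2/2t}$. Since $u'\le e^{bB}$ on $[-B,\infty)$ and $\int O_g$ is bounded, we obtain $I_g\le Ce^{-y^2/2t}$.

Let $x'$ be the endpoint of $E$ farther from $0$. On a fixed neighborhood of $x$, we have $|u''|\ge c$ and $O_h\ge c\,p_h(x')$. So Lemma 1 gives $I_h\ge c\,e^{-(y^2-c)/2t}$.

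Thus $I_h/I_g\to\infty$, and (6) yields $\pi_h>\pi_g$. ∎

### A.3 Proof of Theorem 1

**Sufficiency for $AR$ and $CA$.** By continuity, after halving $\varepsilon$ the smile inequality holds on $J=(-\infty,\delta]$ for some $\delta>0$. The Sharpe condition allows us to choose $m$ with $\mu_g/\mu_h<m<\sigma_g/\sigma_h$.

On the event $\{h_t>\delta\}$, we have $h_tu'(\alpha h_t)\ge0\ge\delta u'(\alpha\delta)-\delta$. Hence $V_h'\ge V_{\tilde h}'-\delta p_h(\delta)$. By (3) and (8),
$$mV_h'(\alpha)-V_g'(\alpha)\ \ge\ m\,\mathbb E\tilde h_t-\mathbb Eg_t-m\delta\,p_h(\delta)=(m\mu_h-\mu_g)t+o(t).\tag{9}$$
The right side depends on neither $u$ nor $\alpha$, and it is positive for small $t$.

So $V_h'>0$ wherever $V_g'\ge0$, which gives $f_{CA}(h_t)\ge f_{CA}(g_t)$. Integrating (9) over $[0,1]$ gives $mV_h(1)>V_g(1)$. Every agent who accepts $g_t$ therefore accepts $h_t$.

**Sufficiency for $CE$.** Replace $h$ by $\lambda h$, so that $\mu_h>\mu_g$. Apply Lemma 3 with $J=(-\infty,\delta]$ as above and $m=1$. For small $t$ we have $\mathbb E\tilde h_t\ge\mathbb Eg_t$. Since $h_t\ge\tilde h_t$, equations (3) and (8) give
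$$V_h\ge V_{\tilde h}\ge V_g$$
for every agent. This orders the certainty equivalents when $f_{CE}(g_t)$ is finite. If it is infinite, then $V_h$ is nonnegative and strictly concave on $[0,\infty)$. It is therefore increasing, and $f_{CE}(h_t)=\infty$.

**Sufficiency for $RP$.** Apply Lemma 3 with $J=\mathbb R$ and $1<m<\sigma_g/\sigma_h$. For small $t$, every agent has $I_g\ge mI_h$, and so $U_g\ge U_h$ by (5). Also $\mathbb Eg_t\ge\mathbb Eh_t$ for small $t$. By concavity,
$$u(\mathbb Eg_t)-u(\mathbb Eg_t-\pi_g)\ \ge\ u(\mathbb Eh_t)-u(\mathbb Eh_t-\pi_h)\ \ge\ u(\mathbb Eg_t)-u(\mathbb Eg_t-\pi_h).$$
Thus $\pi_g\ge\pi_h$.

**Necessity.** A smile inequality that fails at $0$ also fails at nearby negative points. So the smile conditions follow from Lemma 4 for $AR$ and $CA$, from Lemma 4 applied to $(g,\lambda h)$ for $CE$, and from Lemma 5 for $RP$.

The Sharpe condition follows from parts 2 and 3 of Theorem 2, whose proof does not use Theorem 1.

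It remains to treat $RP$ when $\mu_g<\mu_h$. Choose $k<0$ with $d_g(k)$ and $d_h(k)$ finite, and consider $v(z)=\min(z,k)$. Under $v$, the certainty equivalent of $g_t$ is $k-O_g(k)$. By Lemma 1, $0<O_g(k)=o(t)$. Hence
$$\pi_g=-k+\mu_gt+o(t),$$
and likewise for $h$. So $\pi_g<\pi_h$ at every small $t$.

Fix such a $t$. The utilities $v_j(z)=-j^{-1}\log(e^{-jz}+e^{-jk})$ are smooth, with $v_j'>0$ and $v_j''<0$, and they converge uniformly to $v$. Both certainty equivalents under $v$ are strictly below $k$, so the certainty equivalents under $v_j$ converge to them. For large $j$, the agent $v_j$ dissents. ∎

### A.4 Proof of Corollary 1

**Part 1.** Given $g$ and $h$, let $e_t=L(\exp((sW_t+\nu t)/L)-1)$. Take $0<s<\min(\sigma_g,\sigma_h)$, take $L$ large, and choose $\nu$ so that $\mu_e=\max(\mu_g,\mu_h)$.

The necessary smile conditions for $e\succeq_f g$ and $e\succeq_f h$ fail at $0$. Those for $g\succeq_f e$ and $h\succeq_f e$ fail at $-2B$, where $\Sigma_g=\Sigma_h=0$ but the smiles of $e$ and of its two rescalings are positive. Hence $Q(g)=Q(e)=Q(h)$.

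**Part 2.** We construct assets $g^i,h^i$, for $i\ge1$, such that $g^i\succeq_f h^j$ if and only if $i\ne j$.

Let $\chi$ be smooth and supported in $(-2,2)$, with $0\le\chi\le1=\chi(0)$ and $|\chi'|<1$. Put $z_i=-10^{-5i}$. For $z<0$, define
$$\theta_i(z)=z\,10^{-\chi(\log_{10}(z/z_i))},\qquad\vartheta_i(z)=z\,10^{\chi(\log_{10}(z/z_i))}.$$
For $z\ge0$, let both equal $z$. These maps are smooth, have positive derivatives, and equal the identity outside $E_i=[100z_i,z_i/100]$.

With $G(z)=e^z-1$, set
$$g_t^i=2G\big(20\,\theta_i(W_t+\nu t)\big),\qquad h_t^i=G\big(\vartheta_i(W_t+\nu't)\big).$$
Choose $\nu$ and $\nu'$ so that the drifts are $3$ and $2$. The volatilities are $40$ and $1$. For these assets, the return $\psi(z)$ lies at distance $|z|$.

Let $i\ne j$. We never have both $z\in E_i$ and $2z\in E_j$, so $20|\theta_i(z)|\ge|\vartheta_j(2z)|$ for all $z$. Consequently,
$$\Sigma_{g^i}\ge2\Sigma_{2h^j}\ge2\Sigma_{h^j}\qquad\text{on }\mathbb R.$$
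All the sufficient conditions of Theorem 1 hold, with $\lambda=2$.

Let $i=j$. The loss at distance $|z_i|$ is at most $4|z_i|$ for $g^i$. For $h^i$ it is $1-e^{-10|z_i|}>4|z_i|$. So at some negative return,
$$\Sigma_{g^i}<\Sigma_{h^i}\le\Sigma_{(3/2)h^i},$$
and the necessary conditions fail in all four problems.

Suppose a finite list represents $\succeq_f$. For each $i$, some $Q_l$ has $Q_l(g^i)<Q_l(h^i)$. Two distinct values $i$ and $j$ must share the same $l$. Then
$$Q_l(g^i)<Q_l(h^i)\le Q_l(g^j)<Q_l(h^j)\le Q_l(g^i),$$
a contradiction. ∎

### A.5 Proof of Claim 1

For constants $a,s,\varepsilon>0$ and small $t$, let
$$u'(x)=(1-a\sqrt t)\,e^{-\varepsilon x}+a\sqrt t\,e^{-sx/\sqrt t}.$$
The smile is bounded on $(-\infty,0]$, so Lemma 1 gives $g_t/\sqrt t$ uniformly sub-Gaussian lower tails. By (1) and (2),
$$\frac{V_g(1)}t\to\mu_g-\frac{\varepsilon\sigma_g^2}2-\frac as\big(e^{s^2\sigma_g^2/2}-1\big),\qquad\frac{V_g'(1)}t\to\mu_g-\varepsilon\sigma_g^2-as\sigma_g^2e^{s^2\sigma_g^2/2}.$$
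The same limits hold for $h$ with its own parameters.

In either limit, the ratio of the last term for $h$ to the last term for $g$ tends to infinity with $s$. Choose $s$ so that this ratio exceeds $\mu_h/\mu_g$. Then $a$ and a small $\varepsilon$ can be chosen to make the relevant limit positive for $g$ and negative for $h$. ∎

### A.6 Proof of Theorem 2

We drop the superscript $f$. In the case $CA$, read $V'(1)$ in place of $V(1)$ throughout.

**Part 1.** Suppose that dissenters in $\mathcal{DM}_K$ exist along a sequence $t\to0$. In the case $CA$, rescale each dissenter so that $f_{CA}(h_t)<1<f_{CA}(g_t)$. In both cases we then have $V_g(1)\ge0>V_h(1)$.

By (2) and the comparison following it, $\inf\rho<4\mu_g/\sigma_g^2$ for small $t$. So $\rho\le4K\mu_g/\sigma_g^2$, and (7) applies. With $r(\xi)=\rho(\sqrt t\,\xi)$, it gives
$$\int r\kappa_g\le1+o(1),\qquad\int r\kappa_h\ge1-o(1).$$
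The second inequality bounds $\sup r$, and hence $\inf r$, away from zero. Subtracting the two inequalities,
$$o(1)\ \ge\ \int r\Delta\ \ge\ (\inf r)\Big(\int\Delta^+-K\int\Delta^-\Big)\ \ge\ c>0.$$
This is a contradiction.

**Part 2.** Let $r$ equal $K$ on $\{\Delta<0\}$ and $1$ elsewhere. Since $K>K_f$, we have $\int r\Delta<0$. Approximate $r$ by a continuous function with values in $[1,K]$ that keeps this inequality. Then multiply it by a constant so that
$$\int r\kappa_g<1<\int r\kappa_h.$$
The agent with $\rho(x)=r(x/\sqrt t)$ lies in $\mathcal{DM}_K$. By (7), this agent has $V_g(1)>0>V_h(1)$ for all small $t$, and so dissents.

**Part 3.** We have $\int\kappa_g^{CA}=2\int\kappa_g^{AR}=Q_{VM}(g)$, which gives the first assertion.

For the second, $K_f=\infty$ holds iff $\kappa_g\ge\kappa_h$ everywhere. At $\xi=0$ this requires $Q_{IS}(g)\ge Q_{IS}(h)$, and as $|\xi|\to\infty$ it requires $\sigma_g\ge\sigma_h$. These two conditions suffice, because $\Psi(z)$ and $\varphi(z)$ decrease in $|z|$. ∎

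### A.7 Proof of Theorem 3

**Part 1.** For the lower bound, rescale $h$ so that $\mu_h>\mu_g$ and $\sigma_h<\sigma_g$. Rescale the agent so that $1\le\rho\le K$. By (2), for small $t$ the optimal investment $\alpha$ in $g_t$ is at most $\bar\alpha=2\mu_g/\sigma_g^2$.

Apply Lemma 3 with $m=1$ and a small interval $J=[-\delta,\delta]$. By (3), there is $\eta>0$ such that, for small $t$,
$$V_{\tilde h}(\alpha)-V_g(\alpha)\ge\alpha(\mathbb E\tilde h_t-\mathbb Eg_t)\ge\alpha\eta t.$$
We have $u'\le e^{K\bar\alpha B}$ on $[-\bar\alpha B,\infty)$. Lemma 1 gives $p_h(-\delta)\le e^{-c_0/t}$ for some $c_0>0$. Hence
$$V_h(\alpha)\ge V_{\tilde h}(\alpha)-\alpha B\,e^{K\bar\alpha B-c_0/t}.$$
If $t\le c/K$ with $c$ small enough, the last term is at most $\alpha Be^{-c_0/2t}\le\alpha\eta t$. Then $V_h(\alpha)\ge\max V_g$, and the agent does not dissent.

For the upper bound, rescale $h$ so that $\mu_h=\mu_g$, and apply Lemma 4 at $t=C/K$.

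**Part 2.** For the lower bound, fix $0<y<y'<y_0$ and let $J=\{x:d_h(x)\le y'\}$. On this compact interval $\Sigma_g>\Sigma_h>0$. So Lemma 3 applies with some $m>1$, and gives $I_g\ge mI_{\tilde h}$.

Consider an agent in $\mathcal{DM}_{K,b}$. Since $u'\ge c$ on $J$, we have $I_{\tilde h}\ge ct\inf\rho$. Since $u'\le e^{bB}$ on $[-B,\infty)$ and $O_h\ge O_{\tilde h}$,
$$I_h-I_{\tilde h}\le C(\sup\rho)\int(O_h-O_{\tilde h})\le C(\sup\rho)\,\mathbb E[h_t^2;\,h_t\notin J].$$
By Hölder's inequality and Lemma 1, the last expectation is $o(te^{-y^2/2t})$. Therefore
$$I_h\le\big(1+Ke^{-y^2/2t}\,o(1)\big)\,I_g/m,$$
where $o(1)$ depends on neither $K$ nor the agent.

By (6), there is $t_1>0$, independent of $K$, such that $\pi_h\le\pi_g$ whenever $t<t_1$ and $K\le e^{y^2/2t}$. Hence
$$\tau_{RP}(\mathcal{DM}_{K,b})\ge\min\Big\{t_1,\ \frac{y^2}{2\log K}\Big\}>0.$$
Letting $K\to\infty$ and then $y\uparrow y_0$ gives the lower bound.

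For the upper bound, let $y>y_1$. There is $x\ne0$ with $\Sigma_g(x)<\Sigma_h(x)$ and $d_h(x)<y$. For large $K$, Lemma 5 provides a dissenter with $b/K\le\rho\le b$ at $t=y^2/(2\log K)$. Letting $y\downarrow y_1$ completes the proof. ∎
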